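\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{A Short Proof of the Moorean Characterization of Unknowability in Single-agent KD45 and S5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Moorean Characterization of Unknowability}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Yamada on single-agent epistemic logic. The theorem says that in KD45 and S5, four properties of a formula coincide: unbelievability, unknowability, being a fixed point of the Moore function, and an inconsistency condition on its disjunctive normal form. In S5, they also coincide with always informativeness and eventual self-refutation. We show that if the inconsistency condition fails, one model refutes all the other properties, and that if it holds, one observation yields them all. The proof also shows that in single-agent S5, an unknowable formula whose normal form has $n$ disjuncts is self-refuting within $n$ steps, and an example shows that this bound is sharp.
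\end{abstract}

\section{Introduction}
When $\Box$ is read as belief, a formula $\varphi$ is called unbelievable if $\Box\varphi$ cannot be true, and unknowable if $\varphi\land\Box\varphi$ cannot be true~\cite{yamadaSources}. In S5, the Moore sentence $p\land\Diamond\lnot p$ is both. It also becomes false when it is announced. These facts have a common cause: the sentence rules out $\lnot p$, a possibility on which its own truth depends. Does the same explanation work for every unknowable formula? We show that for a single agent in S5 it does, and that it proves the whole of the main result of Yamada~\cite[Theorem~3]{yamadaSources}, including the KD45 part. That result is restated below as Theorem~\ref{main}.

The proof in~\cite{yamadaSources} consists of three separate arguments. The first identifies unbelievability, unknowability and the fixed-point property. The second rewrites $\Box\varphi$ as a disjunction indexed by sets of disjuncts of $\varphi$, and applies a satisfiability criterion to each term. The third, which covers the dynamic notions, is quoted from Holliday \& Icard~\cite[Proposition~5.7]{holliday2010}. Later, Yamada~\cite[Lemmas~4 and~6]{yamadaEventual} proved a version of the dynamic part for arrow-deleting announcements in single-agent K45. There, an induction on formulas shows that accessible states with the same valuation are discarded together, so the generated submodel stabilizes, and the stable model is then examined. Related multi-agent equivalences involving common belief appear in~\cite{yamadaEventual,yamadaOperators}.

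Our proof replaces the three arguments with one case distinction on the inconsistency condition. If the condition fails, it describes a model in which $\varphi$ is true everywhere. If it holds, then at every state $\varphi$ rules out some possibility $\gamma$ that the agent still has, where $\gamma$ comes from a fixed finite list. So $\varphi$ is never believed, and in S5 truthful announcements of $\varphi$ use up the list. The dynamic part thus follows from the same formula, $(\ast)$ below, as the static part. We need no normal form for $\Box\varphi$, no generated submodels, no reduction to finitely many valuations, and no stabilization lemma.

Several ingredients are borrowed. The idea of reading Moorean conflicts off a normal form is due to Holliday \& Icard~\cite{holliday2010}. Our choice of the set $S$ and our model of truth assignments adapt the proofs of Lemmas~4 and~5 in~\cite{yamadaSources}. What we add is $(\ast)$, the direct derivation of all the other conditions from it, and the resulting bound in Corollary~\ref{bound}.

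\section{Unknowability and self-refutation in the single agent case}
We first fix the static and dynamic notions, following~\cite{holliday2010,yamadaSources}, and then prove the theorem.

\subsection{Static and dynamic notions}
Formulas are built from proposition letters with $\lnot$, $\land$ and $\Box$, and $\Diamond$ abbreviates $\lnot\Box\lnot$. A formula without $\Box$ is \emph{propositional}. The empty conjunction is $\top$ and the empty disjunction is $\bot$. Kripke models $M=(W,R,V)$ may be infinite. A model is K45 if $R$ is transitive and Euclidean, KD45 if $R$ is also serial, and S5 if $R$ is an equivalence relation. Thus every S5 model is a KD45 model. Write $R(w)$ for the set of successors of $w$. In a K45 model,
\begin{equation}
wRv\quad\Longrightarrow\quad R(v)=R(w),\tag{$\dagger$}
\end{equation}
since transitivity gives $\subseteq$ and Euclideanness gives $\supseteq$.

\begin{definition}
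Relative to a class of models, $\varphi$ is \emph{unbelievable} iff no pointed model satisfies $\Box\varphi$, and \emph{unknowable} iff no pointed model satisfies $\varphi\land\Box\varphi$.
\end{definition}

Announcing $\varphi$ in $M$ produces $M_{|\varphi}$, the restriction of $M$ to the states where $\varphi$ is true. With $\varphi$ fixed, put $M^0=M$ and $M^{n+1}=(M^n)_{|\varphi}$.

\begin{definition}
Let $M,w$ range over the pointed models of a given class that satisfy $\varphi$. Then $\varphi$ is
\begin{itemize}
\item \emph{always informative} iff $M_{|\varphi}\neq M$ for each $M,w$;
\item \emph{eventually self-refuting} iff each $M,w$ has an $n$ with $M^n,w\not\models\varphi$;
\item \emph{self-refuting within $N$ steps} iff each $M,w$ has such an $n$ with $n\leq N$.
\end{itemize}
\end{definition}
Note that $w$ is still a state of $M^n$ at the first such $n$.

\begin{definition}\label{dnf}
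A \emph{disjunctive normal form} (\emph{DNF}) of $\varphi$ is a finite disjunction $\bigvee_{k\in K}\delta_k$, equivalent to $\varphi$ in K45, in which
\[
\delta_k=\alpha_k\land\mu_k,\qquad
\mu_k=\bigwedge_{\beta\in B_k}\Box\beta\land\bigwedge_{\gamma\in\Gamma_k}\Diamond\gamma.
\]
Here $\alpha_k$ is propositional, and $B_k,\Gamma_k$ are finite sets of propositional formulas. For $S\subseteq K$, put $B_S=\bigcup_{k\in S}B_k$ and $\Gamma_S=\bigcup_{k\in S}\Gamma_k$.
\end{definition}
In~\cite{yamadaSources}, the $\alpha_k$ and the $\gamma$ must also be conjunctions of literals, and the $\beta$ disjunctions of literals. We do not need this restriction.

\subsection{The characterization in KD45 and S5}
\begin{theorem}[Yamada~\cite{yamadaSources}, extending Holliday \& Icard~\cite{holliday2010}]\label{main}
Let $\varphi$ be a single-agent formula with DNF $\bigvee_{k\in K}\delta_k$. Conditions (1)--(4) are equivalent in KD45, and conditions (1)--(6) are equivalent in S5.
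\begin{enumerate}
\item $\varphi$ is unbelievable.
\item $\varphi$ is unknowable.
\item $\varphi\leftrightarrow(\varphi\land\lnot\Box\varphi)$ is valid.
\item For every $S\subseteq K$, the set $B_S\cup\{\bigvee_{k\in S}\alpha_k\}$ is unsatisfiable, or becomes so when some $\gamma\in\Gamma_S$ is added to it.
\item $\varphi$ is always informative.
\item $\varphi$ is eventually self-refuting.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_S$ be the propositional formula $(\bigwedge B_S)\land\bigvee_{k\in S}\alpha_k$. Then (4) says that every $S\subseteq K$ has a $\gamma\in\Gamma_S\cup\{\top\}$ for which $\theta_S\land\gamma$ is unsatisfiable.

\smallskip\noindent
\emph{Suppose that (4) fails for $S$.}
Let $M$ be the S5 model whose states are the truth assignments satisfying $\theta_S$, all accessible from one another. By assumption, $M$ is nonempty and each $\gamma\in\Gamma_S$ is true somewhere in it. Each $\beta\in B_S$ is true everywhere. Hence $\mu_k$ is true everywhere for all $k\in S$. Every state also satisfies $\alpha_k$ for some $k\in S$, so $\varphi$ is true everywhere. Therefore $\varphi\land\Box\varphi$ is true everywhere and $M_{|\varphi}=M$. This refutes (1), (2), (3), (5) and (6).

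\smallskip\noindent
\emph{Suppose that (4) holds.}
Take any pointed KD45 model $M,w$, and let $S=\{k\in K\colon M,w\models\Diamond\delta_k\}$. For $k\in S$, the formula $\mu_k$ is true at a successor of $w$, hence at $w$ by $(\dagger)$. So all successors of $w$ satisfy $B_S$, and $M,w\models\Diamond\gamma$ for all $\gamma\in\Gamma_S\cup\{\top\}$ (for $\top$, by seriality). A successor that satisfies $\varphi$ satisfies some $\delta_k$, necessarily with $k\in S$, and so it satisfies $\theta_S$. Thus, for the $\gamma$ that (4) provides for $S$,
\begin{equation}
M,w\models\Diamond\gamma\land\Box(\varphi\to\lnot\gamma).\tag{$\ast$}
\end{equation}
In particular, $\varphi$ is false at some successor of $w$. As $M,w$ was arbitrary, this gives (1), (2), (3) and (5).

For (6), let $M$ be an S5 model. Its nonempty restrictions are S5 models, so $(\ast)$ applies at every stage $n$ with $M^n,w\models\varphi$. It gives a $\gamma\in\Gamma_K\cup\{\top\}$ such that $\Diamond\gamma$ is true at $M^n,w$ and false at $M^{n+1},w$. Since $\gamma$ is propositional, deleting more states cannot make $\Diamond\gamma$ true again. So different stages use different members of the finite set $\Gamma_K\cup\{\top\}$, and $\varphi$ cannot be true at $w$ at every stage.\qed
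\end{proof}

\begin{remark}
As in~\cite{yamadaSources}, the DNF is part of the hypothesis. Every formula has one, and for completeness we recall a standard argument. A propositional formula is its own DNF. Any other $\varphi$ has a subformula $\Box\chi$ with $\chi$ propositional. By $(\dagger)$, the truth value of $\Box\chi$ is the same at a state and at all states reachable from it. Hence in K45, $\varphi$ is equivalent to
\[
(\Box\chi\land\varphi[\top/\Box\chi])\lor(\Diamond\lnot\chi\land\varphi[\bot/\Box\chi]).
\]
The two substitution instances have fewer boxes than $\varphi$, so by induction they have DNFs. Distributing $\land$ over $\lor$ gives a DNF of $\varphi$.
\end{remark}

\begin{remark}
The proof of (6) uses closure under restriction, which KD45 lacks, and in fact (4) does not imply (6) in KD45. The formula $p\land\Box\lnot p$ satisfies (4). It is true at $w$ in the KD45 model with $W=\{w,v\}$, $R=\{(w,v),(v,v)\}$ and $V(p)=\{w\}$. Announcing it leaves only $w$, with no successors, and there it stays true forever.
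\end{remark}

\section{How many announcements are needed in S5?}
The last step of the proof also counts the announcements.

\begin{corollary}\label{bound}
In single-agent S5, an unknowable formula with DNF $\bigvee_{k\in K}\delta_k$ is self-refuting within $\min(|K|,|\Gamma_K|)$ steps.
\end{corollary}
\begin{proof}
Call the formula $\varphi$. Let $M$ be an S5 model with $M^n,w\models\varphi$ for $n=0,\ldots,N$, and let $S_n$ and $\gamma_n$ be the set and the formula used for $(\ast)$ at $M^n,w$. By reflexivity and $(\ast)$, $\gamma_n$ is false at $w$, so it is not $\top$. Hence $\gamma_n\in\Gamma_{k_n}$ for some $k_n\in S_n$. If $m<n\leq N$, then at $M^n,w$ the formula $\mu_{k_n}$ is true and $\Diamond\gamma_m$ is false. So $\gamma_m\notin\Gamma_{k_n}$, which gives both $\gamma_m\neq\gamma_n$ and $k_m\neq k_n$. Therefore $N<\min(|K|,|\Gamma_K|)$.\qed
\end{proof}

\begin{example}\label{sharp}
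The bound is attained for every $n\geq1$. Consider the DNF
\[
\varphi_n:=\bigvee_{k=1}^n\Bigl(p_k\land\bigwedge_{1\leq j<k}\Box p_j\land\Diamond\lnot p_k\Bigr),
\]
for which $|K|=|\Gamma_K|=n$. If $S$ has least element $k$, then $\theta_S$ implies $p_k$, because either $S=\{k\}$ or $p_k\in B_S$. Since $\lnot p_k\in\Gamma_S$, and since $\theta_\varnothing$ is unsatisfiable, (4) holds. Thus $\varphi_n$ is unknowable in S5.

Now let $M$ have states $0,\ldots,n$, all accessible from one another, with $p_k$ true at $i$ iff $k\leq i$. In the restriction to $\{m,\ldots,n\}$ with $m<n$, the formula $\mu_k$ holds iff $k=m+1$, so announcing $\varphi_n$ deletes exactly the state $m$. Hence $\varphi_n$ is true at the state $n$ in each of $M^0,\ldots,M^{n-1}$, and it is not self-refuting within $n-1$ steps.
\end{example}

For comparison, counting valuations as in~\cite[Lemma~6]{yamadaEventual} gives the bound $2^n$ for $\varphi_n$. Corollary~\ref{bound} need not improve on that count for every formula, since a DNF can be much longer than the formula it represents.

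\section{Conclusion and future directions}
We proved Yamada's single-agent characterization by comparing each condition directly with the inconsistency condition (4). Its failure gives one model that refutes all the others. Its truth gives $(\ast)$, which yields the static conditions in KD45 and S5, and the dynamic conditions in S5 with a sharp bound in terms of the DNF.

We have not treated the multi-agent case. There the formulas $\gamma$ may contain the modalities of other agents, so a false $\Diamond_i\gamma$ can become true after an announcement, and our counting step does not apply. It would be interesting to know for which multi-agent formulas a similar count is possible.

\end{document}
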